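\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TNG}{\mathrm{TNG}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Team Orchestration with One Honest Supervisor:\\ Coalition Regret, Resilience, and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether self-interested agents who cannot communicate can act as a single no-regret player when their opponents and their own supervisors are Byzantine.
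The difficulty is that each agent sees only its own payoff, nobody observes the team potential, and a Byzantine supervisor can tell different agents different things.
We propose the clock-based team-orchestrating algorithm (CTOA), in which supervisors send only random numbers.
Consider any group of $n$ agents that has a potential and shares one honest supervisor.
We prove that its regret against its best joint action over $K$ rounds is $\tilde O(nN^{1/3}K^{2/3})$, where $N$ bounds how many numbers an agent receives per round.
All other agents and supervisors may be adaptive adversaries, and the honest supervisor need not be known.
The bound holds simultaneously for overlapping groups, including single agents.
In zero-sum potential team games, it gives convergence to exact team-Nash equilibrium even if all but one of the supervisors of each team are Byzantine.
For binary supermodular teams, two numbers per supervisor suffice to compete with all $2^n$ joint actions.
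We prove lower bounds that match up to logarithmic factors and hold even for a central controller.
\end{abstract}

\section{Introduction}

Many multi-agent systems consist of teams whose members pursue their own utilities while the teams compete.
A team-Nash equilibrium (TNE) describes such a system as if each team were one player.
Whether self-interested agents can really behave as one player is therefore a basic question about multi-team games.

D\"onmez et al.~\cite{donmez} studied this question in zero-sum potential team games (ZSPTGs) and showed that team fictitious play (team-FP) approaches a near TNE.
Zhu et al.~\cite{zhu} replaced the direct observation of opponents by a network of supervisors.
Their distributed team-orchestrating algorithm (DTOA) retains the guarantee of team-FP.
Its Byzantine-resilient version (BR-DTOA) audits the teams' action reports and discards those of teams that lie too often.

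However, these results do not protect a team from an adversary.
The guarantee of BR-DTOA is evaluated at the supervisors' beliefs, which are frozen once a liar is identified, so it does not concern what Byzantine teams actually play.
An opponent that never lies can force linear regret on both algorithms (Proposition~\ref{prop:secrecy}).
Moreover, every supervisor must be trusted.
A single player facing an adversary would use a no-regret algorithm.
A team has no evident way to do so: its members receive different payoffs, none of them observes the potential, and a better joint action may be reachable only through individually harmful moves.

To overcome this, we change what supervisors send.
A supervisor draws an exponential random variable, called a clock, for each joint action of a team.
Each agent divides noisy readings of all its clocks by private weights and plays its part of the joint action that comes first.
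Because exponential variables are memoryless, advancing one clock slightly for all members amounts to switching the whole team to that joint action with a small probability.
By the chain rule, the resulting change in potential is the sum of the selfish gains from advancing the clock for one member at a time.
Team regret thus splits into individual terms.
Each agent can control its term from its own payoffs, whatever is sent on the other clocks.

Our contributions are the following.
\begin{itemize}
\item We prove that CTOA has regret $\tilde O(nN^{1/3}K^{2/3})$ for every group of $n$ agents that has a potential and one honest supervisor (Theorem~\ref{thm:main}). It uses no action reports, no audits of actions, no honest majority, and no communication among agents or among supervisors. To our knowledge, sublinear adversarial regret in the potential was not known for non-communicating agents with different payoffs, even with a single trusted supervisor.
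\item We deduce that the team-Nash gap (TNG) vanishes despite Byzantine supervisors (Corollary~\ref{cor:tng}). In every finite game, the same rule removes the regrets of all groups that have a potential simultaneously, however they overlap (Corollary~\ref{cor:overlap}). In particular, each agent can remain a no-regret learner for its own utility.
\item For binary supermodular teams, we obtain a regret per agent that does not depend on the team size. Each Byzantine teammate who sees the honest signal costs only a constant per round (Theorem~\ref{thm:super}).
\item We show that both rates are optimal up to logarithmic factors (Theorem~\ref{thm:lower}), and that neither the secrecy of one signal nor the potential can be dispensed with (Propositions~\ref{prop:secrecy} and~\ref{prop:potential}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model.
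Section~\ref{sec:alg} presents CTOA and the main theorem.
Section~\ref{sec:insiders} treats Byzantine teammates, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.
The main proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

\textbf{Learning in teams.}
Log-linear learning selects potential maximizers in a fixed game~\cite{blume,marden} and underlies team-FP and DTOA.
The general bound of~\cite{maddux} on its time to accuracy $\epsilon$ has an exponent of order $1/\max\{\epsilon,\Delta\}$, where $\Delta$ is the suboptimality gap.
Regret guarantees for welfare in a fixed game are available when agents broadcast one bit per round~\cite{kiremitci}.
Multi-player bandits without communication have been studied for a common mean reward~\cite{chang} and for adversarial losses with collisions~\cite{bubeck}.
Hazan and Kale~\cite{hazan} obtain regret of order $nK^{2/3}$ for bandit submodular minimization by one learner who observes the objective.

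In our setting, the potential is arbitrary, changes adversarially, and is observed by nobody.

\textbf{Coalitional deviations.}
Strong coarse correlated equilibria rule out fixed joint deviations that benefit every deviator.
Bachrach et al.~\cite{bachrach} point out that they need not exist, so no learning rule can reach them in all games, and they study coalitional best responses instead.
Liu et al.~\cite{liu} compute distributions that minimize the average gain of a deviating coalition.

We measure the gain of a coalition by its potential, as the TNE does. With this measure, stable distributions always exist and can be learned from individual payoffs.

\textbf{Byzantine resilience.}
Byzantine agreement~\cite{lamport} and the implementation of mediators by cheap talk~\cite{abraham} rely on messages among the participants.
Sun and Wang~\cite{sun} study a centralized learner with a public reward, some of whose agents overwrite their planned actions.
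Zhu et al.~\cite{zhu} consider misreporting teams and trusted supervisors.

Here the sources of coordination are themselves Byzantine, and the agents cannot compare what they were told.

\textbf{Origins of the techniques.}
Exponential clocks are a known method of correlated rounding~\cite{buchbinder}, closely related to that of~\cite{kleinberg}.
That noisy private signals and a few committed types can select among equilibria is the idea of the email game and of global games~\cite{rubinstein,carlsson}.
Frankel et al.~\cite{frankel} relate this selection to potentials in supermodular games by shifting strategies along the signal.
Our weight update combines a score-function estimator~\cite{williams} with the Prod rule~\cite{prod}.
Playing a strategy that is invariant under a weighted combination of deviations is the principle behind regret matching~\cite{hart}.

The new ingredients are the decomposition of coalition regret in Lemma~\ref{lem:decomposition} and a selection rule whose invariance holds for arbitrary, possibly forged, signals.

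\section{Problem Formulation}
\label{sec:model}

\subsection{Potential Coalitions and ZSPTGs}

A game has a finite set $\I$ of agents, finite action sets $\A^i$, and utilities $u^i:\A\to[0,1]$, where $\A=\prod_i\A^i$.
The range $[0,1]$ can always be arranged by a common affine rescaling.
For $C\subseteq\I$, let $\A^C=\prod_{i\in C}\A^i$ and write $a=(a^C,a^{-C})$.
Functions of actions are extended multilinearly to distributions and signed measures.

\begin{definition}[Potential Coalition]
A nonempty set $C\subseteq\I$ is a potential coalition if there is a function $\phi^C:\A\to\mathbb R$ such that
\begin{equation}
\label{eq:potential}
\phi^C(\hat a^i,a^{-i})-\phi^C(a)=u^i(\hat a^i,a^{-i})-u^i(a)\qquad\text{for all } i\in C,\ \hat a^i\in\A^i,\ a\in\A .
\end{equation}
\end{definition}

Every singleton $\{i\}$ is a potential coalition with potential $u^i$.
Every nonempty subset of a potential coalition is a potential coalition with the same potential.
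By~\eqref{eq:potential}, changing the action of one member changes $\phi^C$ by at most one.

A ZSPTG~\cite{donmez} is a game whose agents are partitioned into potential coalitions $\I^m$, $m\in\mathcal T$, called teams.
Their potentials satisfy $\sum_m\phi^m=0$ and $\phi^m(a)=\sum_{l\ne m}\phi^{ml}(a^m,a^l)$, where $a^m$ is the joint action of team $m$.
For a profile $\pi=(\pi^m)_m$ of distributions over the teams' joint actions, let
\[
\TNG^m(\pi)=\max_{\hat a^m}\phi^m(\hat a^m,\pi^{-m})-\phi^m(\pi),\qquad
\TNG_{\mathcal H}(\pi)=\sum_{m\in\mathcal H}\TNG^m(\pi)\quad(\mathcal H\subseteq\mathcal T).
\]
We write $\TNG=\TNG_{\mathcal T}$. A TNE is a profile with $\TNG(\pi)=0$.

The game is played in rounds $k=1,\dots,K$, and $a_k$ denotes the true action profile in round $k$.

\begin{definition}[Coalition Regret]
For a potential coalition $C$ and a nonempty set $P\subseteq\A^C$, let
\[
\Reg^C_k(P)=\max_{\hat a\in P}\sum_{t=1}^k\big[\phi^C(\hat a,a_t^{-C})-\phi^C(a_t)\big],\qquad \Reg^C_k=\Reg^C_k(\A^C).
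\]
\end{definition}

\begin{remark}
\label{rem:gap}
Against arbitrary opponents, no algorithm can keep the gap at the true empirical frequencies small.
Suppose one agent is paid $1$ for matching an opponent who plays $0$ for $k$ rounds and then $1$ for $2k$ rounds.
If the agent plays $0$ in a fraction $x$ of the first $k$ rounds, its gap is $1-x$ at time $k$ and at least $x/9$ at time $3k$.
One of these is at least $1/10$.
We therefore use regret, which also controls the TNG when all teams learn.
\end{remark}

\subsection{Supervisor Channels}

A supervisor addresses agents through \emph{channels}.
A channel has an audience $C\subseteq\I$ and a nonempty playbook $P\subseteq\A^C$.
It carries one \emph{clock} $e$ for each joint action $a_e\in P$, and clocks of different channels are distinct.
At the start of each round, the channel sends each member of $C$ one nonnegative number per clock.
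A missing or invalid number is read as $0$.

Let $\mathcal E^i$ be the set of clocks that agent $i$ hears, and let $N\ge2$ be a known upper bound on all $|\mathcal E^i|$.
Agent $i$ knows only its own component $a_e^i$ of each $a_e$.
After acting, it observes its payoff $r_k^i=u^i(a_k)$.
It need not know its utility function or observe any other agent.
Supervisors need not observe anything.

The supervision structure of~\cite{zhu} corresponds to one channel for each supervisor and each team that it supervises, with $P=\A^{\I^m}$.
A message then has the dimension of a belief about that team.
An agent can also run a private channel for itself, with $C=\{i\}$ and $P=\A^i$.
Unlike~\cite{zhu}, we assume that realized payoffs are observed. They replace both the reports and the audits.

\subsection{Byzantine Attack}

We describe the attack from the viewpoint of one channel, with audience $C$.
Let $\F_k$ be generated by everything realized before round $k$, the round-$k$ numbers on all other channels, and the round-$k$ actions $a_k^{-C}$.

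\begin{definition}[Honest Channel]
\label{def:honest}
The channel is honest if, in every round $k$, the following hold.
\begin{itemize}
\item It sends all members the same vector $\theta_k$ of independent exponential variables with mean one.
\item The vector $\theta_k$ and the members' private random draws in round $k$ are independent of one another and jointly independent of $\F_k$.
\end{itemize}
\end{definition}

Nothing else is assumed.
One adversary may control all agents outside $C$ and all other channels, and it may send different numbers to different members.
It may know the game, the algorithm, and the entire past, including the members' internal states.
Only the current honest signal and the members' current private draws are hidden from it.
The members are not told which channel is honest.

\begin{problem}
\label{problem}
Is there a learning rule under which every potential coalition with an honest channel has sublinear regret? If so, what is the best rate?
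\end{problem}

\section{Clock-Based Team-Orchestrating Algorithm}
\label{sec:alg}

\subsection{Algorithm Design}

Given $K$, $N$, and $\delta\in(0,1)$, set
\begin{equation}
\label{eq:parameters}
\varepsilon=\min\Big\{\frac12,\Big(\frac NK\Big)^{1/3}\Big\},\quad
\sigma=\frac{\varepsilon}{N},\quad
b=\sigma\log\frac1\sigma,\quad
\Lambda=\log\frac{NK}{\delta},\quad
Q=4bK+\Lambda .
\end{equation}
Our bounds are expressed in terms of
\[
R=N^{1/3}K^{2/3}\log(NK/\delta).
\]
Let $\Psi(z)=1/(1+\exp(-z))$ be the logistic distribution function.
CTOA is given in Algorithm~\ref{alg}, with the conventions $\min\varnothing=+\infty$ and $\Psi(+\infty)=1$.

\begin{algorithm}[t]
\caption{CTOA for agent $i$}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $w_e=1$ and $Z_e=0$ for all $e\in\mathcal E^i$
\FOR{round $k=1,\dots,K$}
\STATE let $L=\{e:Z_e\le Q\}$ be the set of live clocks; if $L=\varnothing$, play any action and go to the next round
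\STATE for $e\in L$, receive $\theta_e$, draw $\xi_e\sim\Psi$ independently, and set $y_e=\theta_e-b+\sigma\xi_e$
\STATE set $J=\arg\min_{e\in L}y_e/w_e$, play $a_J^i$, and observe the payoff $r$
\STATE for $e\in L$, set $c_e=w_e\min_{j\in L\setminus\{e\}}y_j/w_j$ and $p_e=\Psi\big((c_e-\theta_e+b)/\sigma\big)$
\STATE for $e\in L$, update $w_e\leftarrow w_e\big(1+\varepsilon r(\ind\{J=e\}-p_e)\big)$ and $Z_e\leftarrow Z_e+\ind\{\theta_e\le2b\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The number $p_e$ is the probability that clock $e$ wins, given everything except $\xi_e$.
Line~7 therefore reinforces a clock when its unexpected wins are well paid.
Weights stay positive, and ties in line~5 have probability zero.
The shift by $b$ makes a clock at zero very likely to win, however small its weight.
A Byzantine channel could abuse this, so a clock that is near zero too often is retired.
The weights of different agents are never synchronized, and the analysis does not need them to be close.

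\subsection{Regret Analysis}

Fix an honest channel whose audience $C$ is a potential coalition, and let all members run CTOA.
For $i\in C$, let $\psi^i_{e,k}$ be agent $i$'s value of $(\ind\{J=e\}-p_e)/\sigma$ in round $k$, with $\psi^i_{e,k}=0$ if $e$ is retired.
For a clock $e$ of the honest channel, define the \emph{selfish gain}
\[
D^i_{e,k}=\E\big[r^i_k\psi^i_{e,k}\mid\F_k\big].
\]
It is the rate at which the expected utility of agent $i$ would rise if $i$ alone read clock $e$ slightly earlier.
The first lemma shows that these unilateral gains add up to the gain from a joint deviation.

\begin{lemma}
\label{lem:decomposition}
Let $K\ge8N$. There are $\F_k$-measurable variables $\Gamma_k\ge0$ with $\sum_{k=1}^K\Gamma_k\le8|C|R$ such that the following holds.
In every round in which all clocks of the honest channel are live, each of its clocks $e$ satisfies
\[
\Big|\,\phi^C(a_e,a_k^{-C})-\E\big[\phi^C(a_k)\mid\F_k\big]-\sum_{i\in C}D^i_{e,k}\Big|\le\Gamma_k .
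\]
\end{lemma}

No assumption is made on the shape of $\phi^C$. In particular, it may have many strict local maxima.
The second lemma shows that each agent controls its own term.

\begin{lemma}
\label{lem:individual}
Let $K\ge8N$ and $i\in C$. With probability at least $1-2\delta/K$,
\[
\sum_{t=1}^kD^i_{e,t}\le3R\qquad\text{for all $k\le K$ and all clocks $e$ of the honest channel.}
\]
\end{lemma}

The reason is a conservation law.
Adding a multiple of the weight vector to the received numbers does not change the winner.
As a result, the total weight of an agent is a martingale, whatever numbers it is sent.
A large cumulative selfish gain would make one weight grow exponentially, which a nonnegative martingale rarely allows.
Combining the lemmas gives the main result.

\begin{theorem}
\label{thm:main}
In any finite game, let $C$ be a potential coalition whose members run CTOA.
Suppose that some channel with audience $C$ and playbook $P$ is honest.
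Then, with probability at least $1-|C|\delta$,
\[
\max_{k\le K}\Reg_k^C(P)\le12\,|C|\,N^{1/3}K^{2/3}\log\frac{NK}{\delta}.
\]
\end{theorem}

The two lemmas and the theorem are proved in Appendices~\ref{app:rule}--\ref{app:main}.
Byzantine supervisors enter the bound only through $N$.
A team with $S$ supervisors, of which $S-1$ are Byzantine, pays a factor $\tilde O(S^{1/3})$.

\begin{remark}
\label{rem:restart}
The horizon need not be known.
Restart CTOA in epochs $j=1,2,\dots$ with $K=2^j$ and $\delta=2^{-j}$.
Regret is subadditive over epochs, and by the Borel--Cantelli lemma the bound fails in only finitely many of them.
Hence $\Reg^C_k(P)\le O(k^{2/3}\log k)$ almost surely.
\end{remark}

\subsection{Equilibrium Analysis}

In a ZSPTG, let $\pi^m_K$ be the empirical distribution of the true joint actions of team $m$.
Define the empirical covariances
\[
\kappa^{ml}_K=\frac1K\sum_{k=1}^K\phi^{ml}(a^m_k,a^l_k)-\phi^{ml}(\pi^m_K,\pi^l_K).
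\]

\begin{corollary}
\label{cor:tng}
In a ZSPTG, suppose that every team $m\in\mathcal H$ runs CTOA and has an honest channel with playbook $\A^{\I^m}$.
With probability at least $1-|\I|\delta$,
\begin{align}
\frac1K\sum_{k=1}^K\phi^m(a_k)&\ge\max_{\pi^m}\min_{a^{-m}}\phi^m(\pi^m,a^{-m})-\frac{12|\I^m|R}{K}\qquad\text{for all }m\in\mathcal H,\label{eq:security}\\
\TNG_{\mathcal H}(\pi_K)&\le\frac{12|\I|R}{K}+\sum_{m\in\mathcal H}\sum_{l\notin\mathcal H}\kappa_K^{ml}.\label{eq:tng}
\end{align}
In particular, if $\mathcal H=\mathcal T$, then $\TNG(\pi_K)\le12|\I|(N/K)^{1/3}\log(NK/\delta)$.
\end{corollary}

The proof is in Appendix~\ref{app:main}.
By~\eqref{eq:security}, each honest team secures the max-min value of a perfectly coordinated team.
If all teams learn, restarts give $\TNG(\pi_k)\to0$ almost surely, whatever the remaining supervisors do.
The temperature term $\tau\log|\A|$ of~\cite{donmez,zhu} is absent.

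Remark~\ref{rem:gap} shows that the last sum in~\eqref{eq:tng} cannot be removed in general.
It does vanish if each team $l\notin\mathcal H$ draws from a fixed distribution $\nu^l$, independently of the past and of the honest teams' current actions.
In that case $\kappa^{ml}_K=K^{-1}\sum_k\phi^{ml}(a_k^m,a_k^l-\nu^l)-\phi^{ml}(\pi_K^m,\pi_K^l-\nu^l)$, and both terms are $O(K^{-1/2})$ in probability by Azuma's inequality.

Theorem~\ref{thm:main} does not require coalitions to be disjoint.
If all agents run CTOA and all channels broadcast fresh independent exponential vectors, then every channel is honest at once.
Remark~\ref{rem:restart} and the compactness of $\Delta(\A)$ give the following result.

\begin{corollary}
\label{cor:overlap}
In any finite game, let $\mathcal C$ be any family of potential coalitions.
Give each $C\in\mathcal C$ its own honest channel with playbook $\A^C$, and let all agents run CTOA with restarts.
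Almost surely, every limit point $\mu\in\Delta(\A)$ of the empirical distribution of play satisfies
\[
\E_{a\sim\mu}\,\phi^C(\hat a,a^{-C})\le\E_{a\sim\mu}\,\phi^C(a)\qquad\text{for all }C\in\mathcal C,\ \hat a\in\A^C .
\]
In particular, such a distribution exists.
\end{corollary}

When $\mathcal C$ contains the singletons, $\mu$ is a coarse correlated equilibrium.
An agent with a private channel has sublinear regret for its own utility even if all of its teammates and supervisors turn against it.

\section{Resilience to Byzantine Teammates}
\label{sec:insiders}

Theorem~\ref{thm:main} already covers traitors inside a team.
If at most $d$ of the $n$ members are Byzantine, an honest supervisor can run one channel for each subset of at least $n-d$ members.
The loyal members form a potential coalition, and their channel is honest.
They therefore have sublinear regret in the team potential without identifying anyone.

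This uses many clocks, and a full playbook is itself exponential in $n$.
Both costs disappear when the members' actions are complements.
Call a potential coalition $C$ \emph{binary supermodular} if $\A^i=\{0,1\}$ for all $i\in C$, and each difference $u^i(1,a^{-i})-u^i(0,a^{-i})$, $i\in C$, is nondecreasing in the actions of the other members.
Coordination games on arbitrary networks are examples.

We also let traitors see the honest signal.
A channel is \emph{honest with insiders} $X\subseteq C$ if Definition~\ref{def:honest} holds for the private draws of $C\setminus X$, while the insiders play $a_k^X=z_k(\theta_k)$ for an arbitrary measurable random map $z_k$.
The map $z_k$ is included in $\F_k$.

\begin{theorem}
\label{thm:super}
Let $C$ be binary supermodular, and let the members of $C\setminus X$ run CTOA.
Suppose that some channel with audience $C$ and playbook $\{(0,\dots,0),(1,\dots,1)\}$ is honest with insiders $X$.
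Then, with probability at least $1-|C|\delta$,
\[
\Reg^C_k\le28\,|C|\,N^{1/3}K^{2/3}\log\frac{NK}{\delta}+5|X|k\qquad\text{for all }k\le K.
\]
\end{theorem}

The proof is in Appendix~\ref{app:super}.
The playbook has two entries, but the regret is measured against all $2^{|C|}$ joint actions, including those in which the insiders cooperate.
With $S$ supervisors, one can take $N=2S$.
The average regret per agent is then at most $\epsilon+5|X|/|C|$ after $\tilde O(S/\epsilon^3)$ rounds.
The team size enters only through the logarithm, when $\delta$ is chosen.
In particular, a few traitors cannot cause a loss of potential that spreads through the team.

\section{Optimality}
\label{sec:lower}

A \emph{central controller} knows the game, chooses the joint action of a team, and observes the payoffs of all its members.
It does not observe the opponents' actions.
It can simulate CTOA together with an honest supervisor.

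\begin{theorem}
\label{thm:lower}
For each of the following cases there is a two-team ZSPTG in which the first team $C$ has $n$ agents with binary actions, and every central controller of $C$ incurs the stated regret against some opponent with i.i.d.\ actions.
\begin{itemize}
\item[(a)] If $n\ge2$, $N=2^n$, and $K\ge N/(2n)$, then $\E\,\Reg_K^C\ge\frac1{64}\big(\frac{N}{2n}\big)^{1/3}K^{2/3}$.
\item[(b)] If $n$ is even and $K\ge1$, then $C$ can be taken binary supermodular, and $\E\,\Reg_K^C\ge\frac{n}{128}K^{2/3}$.
\end{itemize}
\end{theorem}

In part~(a), $n=\log_2N$, so Theorem~\ref{thm:main} is optimal in $N$ and $K$ up to logarithmic factors.
Part~(b) shows the same for Theorem~\ref{thm:super} in $|C|$ and $K$.
This completes the answer to Problem~\ref{problem}.
The exponent $2/3$ arises as in partial monitoring~\cite{partial}: the payoffs at two good joint actions need not reveal which has the higher potential, so the team must pay to sample bad ones.

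The next result shows that some secret is needed.
Its first part is the classical gap between independent and correlated team play~\cite{stengel,gossner}.

\begin{proposition}
\label{prop:secrecy}
Let $C=\{1,2\}$ face one opponent with action $z$. Let all actions be binary, and let $u^1=u^2=\ind\{a^1=a^2\ne z\}$.
\begin{itemize}
\item[(a)] Against any rule without communication between the members, an opponent who sees past actions and all signals, including the current ones, can force $\E\,\Reg^C_K\ge K/4$.
\item[(b)] Against DTOA or BR-DTOA, an opponent who sees the team's last joint action can force $\E\,\Reg_K^C\ge(K-1)/4$ without misreporting.
\end{itemize}
\end{proposition}

In DTOA, an opponent who shares a supervisor with the team can recover the last joint action from two consecutive beliefs.
Finally, potentials are the only coalition objectives that remain compatible with individual no-regret learning under all private preferences.

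\begin{proposition}
\label{prop:potential}
Let $v^i:\A^C\to\mathbb R$, $i\in C$, be utilities, and suppose that $\chi:\A^C\to\mathbb R$ is not a potential for them.
Then there are functions $h^i:\A^i\to\mathbb R$ such that no sequence of joint actions has both sublinear regret for the objective $\chi+\sum_ih^i$ and sublinear individual regret for every utility $v^i+h^i$.
\end{proposition}

The results of this section are proved in Appendix~\ref{app:lower}.

\section{Conclusions}
\label{sec:conclusion}

We showed that one honest source of random numbers lets self-interested agents with a potential act as a single no-regret player.
The source can be hidden among any number of Byzantine ones, the coalitions can overlap, and the worst-case rate matches that of a central controller up to logarithmic factors.
The guarantees concern cumulative performance and empirical frequencies, not the last iterate.
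CTOA with a private channel is a no-regret rule for each agent, but we do not claim that following it is an equilibrium of the repeated game.
We also leave open whether the factor $S^{1/3}$ for Byzantine supervisors is necessary.

\begin{thebibliography}{99}

\bibitem{donmez} A.~S. D\"onmez, Y.~Arslanta\c{s}, and M.~O. Sayin, ``Team-fictitious play for reaching team-Nash equilibrium in multi-team games,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2402.02147.

\bibitem{zhu} J.~Zhu, G.~Chen, T.~Zhu, M.~de~Carvalho, Z.~Yang, and F.~He, ``Distributed team orchestration via supervisor networks: Convergence, optimality, and resilience,'' arXiv:2608.09256, 2026.

\bibitem{blume} L.~E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games Econ. Behav.}, vol.~5, 1993.

\bibitem{marden} J.~R. Marden and J.~S. Shamma, ``Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation,'' \emph{Games Econ. Behav.}, vol.~75, 2012.

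\bibitem{maddux} A.~Maddux, R.~Ouhamma, and M.~Kamgarpour, ``Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games,'' arXiv:2405.15497, 2024.

\bibitem{kiremitci} S.~T. Kiremitci, A.~S. D\"onmez, and M.~O. Sayin, ``Decentralized optimal equilibrium learning in stochastic games via single-bit feedback,'' arXiv:2602.12830, 2026.

\bibitem{chang} W.~Chang, M.~Jafarnia-Jahromi, and R.~Jain, ``Online learning for cooperative multi-player multi-armed bandits,'' arXiv:2109.03818, 2021.

\bibitem{bubeck} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke, ``Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without,'' in \emph{Proc. COLT}, 2020.

\bibitem{hazan} E.~Hazan and S.~Kale, ``Online submodular minimization,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{bachrach} Y.~Bachrach, V.~Syrgkanis, \'E.~Tardos, and M.~Vojnovi\'c, ``Strong price of anarchy and coalitional dynamics,'' arXiv:1307.2537, 2013.

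\bibitem{liu} M.~Liu, G.~Farina, and A.~Ozdaglar, ``Computing equilibrium beyond unilateral deviation,'' arXiv:2604.28186, 2026.

\bibitem{lamport} L.~Lamport, R.~Shostak, and M.~Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~4, 1982.

\bibitem{abraham} I.~Abraham, D.~Dolev, I.~Geffner, and J.~Y. Halpern, ``Implementing mediators with asynchronous cheap talk,'' arXiv:1806.01214, 2018.

\bibitem{sun} X.~Sun and Y.~Wang, ``Online security learning in cooperative multi-agent systems under hidden Byzantine attacks,'' arXiv:2608.06520, 2026.

\bibitem{buchbinder} N.~Buchbinder, J.~Naor, and R.~Schwartz, ``Simplex partitioning via exponential clocks and the multiway cut problem,'' in \emph{Proc. STOC}, 2013.

\bibitem{kleinberg} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, 2002.

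\bibitem{rubinstein} A.~Rubinstein, ``The electronic mail game: Strategic behavior under `almost common knowledge','' \emph{Amer. Econ. Rev.}, vol.~79, 1989.

\bibitem{carlsson} H.~Carlsson and E.~van Damme, ``Global games and equilibrium selection,'' \emph{Econometrica}, vol.~61, 1993.

\bibitem{frankel} D.~M. Frankel, S.~Morris, and A.~Pauzner, ``Equilibrium selection in global games with strategic complementarities,'' \emph{J. Econ. Theory}, vol.~108, 2003.

\bibitem{williams} R.~J. Williams, ``Simple statistical gradient-following algorithms for connectionist reinforcement learning,'' \emph{Mach. Learn.}, vol.~8, 1992.

\bibitem{prod} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, vol.~66, 2007.

\bibitem{hart} S.~Hart and A.~Mas-Colell, ``A simple adaptive procedure leading to correlated equilibrium,'' \emph{Econometrica}, vol.~68, 2000.

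\bibitem{partial} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz, ``Regret minimization under partial monitoring,'' \emph{Math. Oper. Res.}, vol.~31, 2006.

\bibitem{stengel} B.~von Stengel and D.~Koller, ``Team-maxmin equilibria,'' \emph{Games Econ. Behav.}, vol.~21, 1997.

\bibitem{gossner} O.~Gossner and T.~Tomala, ``Secret correlation in repeated games with imperfect monitoring,'' \emph{Math. Oper. Res.}, vol.~32, 2007.

\bibitem{cai} Y.~Cai, O.~Candogan, C.~Daskalakis, and C.~Papadimitriou, ``Zero-sum polymatrix games: A generalization of minmax,'' \emph{Math. Oper. Res.}, vol.~41, 2016.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, 2002.

\end{thebibliography}

\appendix

\subsection{Properties of the Selection Rule}
\label{app:rule}

When $K\ge8N$, the parameters~\eqref{eq:parameters} satisfy
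\begin{equation}
\label{eq:facts}
\varepsilon K=\frac1{\varepsilon\sigma}=\frac R\Lambda,\qquad
N\le\frac{R}{4\Lambda},\qquad
\Lambda\ge3,\qquad
1\le\log\frac1\sigma\le\Lambda,\qquad
\Psi\Big(-\frac b\sigma\Big)\le\sigma\le b .
\end{equation}

Consider one agent in one round, with a fixed live set $L\ne\varnothing$ and fixed positive weights.
For $\theta\in\mathbb R^L$, let $q_j(\theta)=\Prob_\xi(J=j)$, where only the agent's own noise is random.
Write $\partial_e$ for the derivative in $\theta_e$, and let $\psi_e=(\ind\{J=e\}-p_e)/\sigma$.

\begin{lemma}
\label{lem:rule}
Each $q_j$ is continuously differentiable with bounded derivatives. For all $e,j\in L$ and all $\theta$:
\begin{itemize}
\item[(a)] $\E_\xi[\psi_e\ind\{J=j\}]=-\partial_eq_j(\theta)$, and $\partial_eq_j\ge0$ if $j\ne e$;
\item[(b)] $\sum_{e\in L}w_e\,\partial_eq_j(\theta)=0$;
\item[(c)] $\int_{\mathbb R}\E_\xi[\psi_e^2]\,d\theta_e\le1/\sigma$, with the other coordinates of $\theta$ held fixed.
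\end{itemize}
\end{lemma}

\begin{proof}
If $|L|=1$, then $q$ is constant and $\psi_e=0$. Let $|L|\ge2$.
The function $q_j$ is the convolution of an indicator with a product of logistic densities.
This product has an integrable gradient, which gives the stated regularity.

For (a), condition on the noises other than $\xi_e$.
This fixes $c_e$ and the winner $J'$ among $L\setminus\{e\}$, and neither depends on $\theta_e$.
Clock $e$ wins when $y_e<c_e$, which has probability $p_e$. Otherwise $J'$ wins.
Since $\partial_ep_e=-p_e(1-p_e)/\sigma$, the conditional probability of $\{J=j\}$ has derivative
\[
-\frac{p_e(1-p_e)}{\sigma}\big(\ind\{j=e\}-\ind\{j=J'\}\big).
\]
This is nonnegative for $j\neq e$, and it equals minus the conditional expectation of $\psi_e\ind\{J=j\}$.
It is bounded, so averaging over the other noises proves (a).

For (b), replacing $\theta$ by $\theta+sw$ adds $s$ to every ratio $y_e/w_e$.
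Hence $q_j(\theta+sw)=q_j(\theta)$, and we differentiate at $s=0$.

For (c), the conditional expectation of $\psi_e^2$ is $p_e(1-p_e)/\sigma^2=-\partial_ep_e/\sigma$.
Its integral over $\theta_e$ is $1/\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomposition}}
\label{app:decomposition}

Let $H^i_k$ be the number of live clocks of agent $i$ that belong to other channels and show a value at most $2b$ in round $k$. Define
\[
\Gamma_k=\sum_{i\in C}\big(3Nb+H_k^i\big).
\]
This variable is $\F_k$-measurable.
A clock shows such a value at most $Q+1$ times while it is live.
Since $NbK=\varepsilon K\log(1/\sigma)\le R$, we obtain from~\eqref{eq:facts} that
\[
\sum_{k=1}^K\Gamma_k\le|C|\big(3NbK+N(Q+1)\big)=|C|\big(7NbK+N(\Lambda+1)\big)\le8|C|R .
\]

Now fix a round $k$ in which all honest clocks are live, and condition on $\F_k$.
The weights, the live sets, the numbers on other channels, and $a_k^{-C}$ are then constants.
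Let $\theta$ be the honest vector, and let $x^i(\theta)\in\Delta(\A^i)$ be the law of the action of agent $i$ given $\theta$.
Given $\theta$, the members act independently.
For a function $g:\A^C\to\mathbb R$ and an honest clock $e$, define
\[
D_e^i[g]=-\E\,g\big(\partial_ex^i(\theta),x^{-i}(\theta)\big),
\]
where $x^{-i}$ lists the laws of the other members. Let $f=\phi^C(\cdot,a_k^{-C})$.

\emph{Step 1: selfish gains are potential gains.}
Lemma~\ref{lem:rule}(a) gives $D^i_{e,k}=D^i_e[u^i(\cdot,a_k^{-C})]$.
By~\eqref{eq:potential}, $u^i-\phi^C$ does not depend on $a^i$, and the entries of $\partial_ex^i$ sum to zero. Therefore
\begin{equation}
\label{eq:selfish}
D^i_{e,k}=D^i_e[f].
\end{equation}

\emph{Step 2: summing over members.}
Let $G(\theta)=g(x(\theta))$. By multilinearity, $\sum_iD^i_e[g]=-\E\,\partial_eG$.
The coordinate $\theta_e$ has density $\exp(-s)$ on $[0,\infty)$ and is independent of the others.
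Integration by parts gives
\begin{equation}
\label{eq:identity}
\sum_{i\in C}D^i_e[g]=\E\,G(\theta^{e\to0})-\E\,G(\theta),
\end{equation}
where $\theta^{e\to0}$ is $\theta$ with coordinate $e$ replaced by zero.

\emph{Step 3: a clock at zero wins.}
If $y_e<0$ and $y_j>0$ for all other live clocks $j$, then the agent selects $e$, whatever its weights.
Under $\theta^{e\to0}$, we have $\Prob(y_e\ge0)=\Psi(-b/\sigma)\le\sigma$.
For any other live clock,
\[
\Prob(y_j\le0\mid\theta_j)\le\ind\{\theta_j\le2b\}+\sigma .
\]
If $j$ belongs to the honest channel, then $\Prob(\theta_j\le2b)\le2b$.
Hence agent $i$ fails to select $e$ with probability at most $N(2b+\sigma)+H^i_k\le3Nb+H^i_k$.
The expected number of members who deviate from $a_e$ is thus at most $\Gamma_k$.
By~\eqref{eq:identity}, every $g$ that changes by at most one when one member changes its action satisfies
\begin{equation}
\label{eq:general}
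\Big|\,g(a_e)-\E\,g(x(\theta))-\sum_{i\in C}D^i_e[g]\Big|\le\Gamma_k .
\end{equation}
Taking $g=f$ and using~\eqref{eq:selfish} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:individual}}
\label{app:individual}

We omit the index $i$ and write $w_{e,k}$ for the weight at the start of round $k$. For every $e\in\mathcal E^i$,
\[
w_{e,k+1}=w_{e,k}(1+Y_{e,k}),\qquad Y_{e,k}=\varepsilon\sigma r_k\psi_{e,k}\in[-\tfrac12,\tfrac12].
\]
We use Ville's inequality: a nonnegative supermartingale with initial value at most $m$ ever reaches $x$ with probability at most $m/x$.

\emph{Step 1: the total weight is a martingale.}
Condition on $\F_k$, $\theta_k$, and $a_k^{-i}$. This leaves the law of the agent's own noise unchanged.
By Lemma~\ref{lem:rule}(a) and (b),
\[
\E_\xi\Big[r_k\sum_{e\in L}w_{e,k}\psi_{e,k}\Big]=-\sum_{j\in L}u^i(a^i_j,a_k^{-i})\sum_{e\in L}w_{e,k}\,\partial_eq_j=0 .
\]
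The sums include the Byzantine clocks, and the identity holds for any received numbers.
Retired weights do not change.
Hence $\sum_{e\in\mathcal E^i}w_{e,k}$ is a nonnegative martingale that starts at no more than $N$.
Except with probability $N\exp(-\Lambda)=\delta/K$, all weights stay below $\exp(\Lambda)$.

\emph{Step 2: selfish gain forces growth.}
Let $e$ be an honest clock.
Given $\F_k$ and the other honest coordinates, the density of $\theta_{e,k}$ is at most one.
Lemma~\ref{lem:rule}(c) therefore gives $\E[Y_{e,k}^2\mid\F_k]\le\varepsilon^2\sigma$.
Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,
\[
\E\big[(1+Y_{e,k})^{-1}\mid\F_k\big]\le\exp\big(-\varepsilon\sigma D_{e,k}+2\varepsilon^2\sigma\big).
\]
This also holds if $e$ is retired, because then $Y_{e,k}=D_{e,k}=0$. It follows that
\[
M_{e,k+1}=\frac1{w_{e,k+1}}\exp\Big(\varepsilon\sigma\sum_{t=1}^kD_{e,t}-2\varepsilon^2\sigma k\Big)
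\]
is a nonnegative supermartingale with $M_{e,1}=1$.
Except with probability $\delta/K$, it stays below $\exp(\Lambda)$ for every honest $e$.

On both events, $\varepsilon\sigma\sum_{t\le k}D_{e,t}\le2\varepsilon^2\sigma K+2\Lambda$. By~\eqref{eq:facts},
\[
\sum_{t\le k}D_{e,t}\le2\varepsilon K+\frac{2\Lambda}{\varepsilon\sigma}=\frac{2R}{\Lambda}+2R\le3R .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tng}}
\label{app:main}

\textbf{Proof of Theorem~\ref{thm:main}.}
If $K<8N$, then $\Reg_k^C(P)\le|C|K\le2|C|N^{1/3}K^{2/3}$, and the claim follows from $\Lambda\ge\log2$.
Let $K\ge8N$. We use three events.

First, no honest clock is retired.
The counter of an honest clock is the same for all members.
It is bounded by a binomial variable $Z$ with $K$ trials and success probability at most $2b$.
Since $\E\exp(Z)\le\exp(4bK)$, we have $\Prob(Z>Q)\le\exp(-\Lambda)$.
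The first event thus fails with probability at most $\delta/K$.

Second, the conclusion of Lemma~\ref{lem:individual} holds for all members. This fails with probability at most $2|C|\delta/K$.

Third,
\begin{equation}
\label{eq:azuma}
\sum_{t=1}^k\big(\E[\phi^C(a_t)\mid\F_t]-\phi^C(a_t)\big)\le|C|R\qquad\text{for all }k\le K.
\end{equation}
Given $\F_t$, each term has mean zero and lies in an interval of length $|C|$.
By the maximal Azuma--Hoeffding inequality, \eqref{eq:azuma} fails with probability at most $\exp(-2R^2/K)\le\exp(-\Lambda)\le\delta/K$.

The total failure probability is at most $4|C|\delta/K\le|C|\delta$.
On the three events, Lemma~\ref{lem:decomposition} gives, for every $a_e\in P$ and every $k\le K$,
\[
\sum_{t=1}^k\big[\phi^C(a_e,a_t^{-C})-\phi^C(a_t)\big]
\le\sum_{i\in C}\sum_{t=1}^kD^i_{e,t}+\sum_{t=1}^k\Gamma_t+|C|R\le(3+8+1)|C|R .
\]
This proves the theorem. \qed

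\textbf{Proof of Corollary~\ref{cor:tng}.}
Apply Theorem~\ref{thm:main} to each team in $\mathcal H$.
Against any sequence of opposing actions, the best fixed joint action earns on average at least the max-min value. This gives~\eqref{eq:security}.

For~\eqref{eq:tng}, we adapt the usual argument for zero-sum polymatrix games~\cite{cai}.
Separability gives
\[
\TNG^m(\pi_K)=\frac1K\Reg_K^{\I^m}+\sum_{l\ne m}\kappa_K^{ml}.
\]
Fix the actions of all teams other than $m$ and $l$ in the zero-sum condition.
This shows that $\phi^{ml}+\phi^{lm}$ is a function of $a^m$ plus a function of $a^l$.
Hence $\kappa_K^{ml}+\kappa_K^{lm}=0$, and summing over $m\in\mathcal H$ gives~\eqref{eq:tng}. \qed

\subsection{Proof of Theorem~\ref{thm:super}}
\label{app:super}

As before, we may assume $K\ge8N$. Let $C'=C\setminus X$, which we may assume nonempty.
Given $\F_k$ and $\theta_k$, the actions of the other agents are still independent of the noise of a loyal agent.
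Thus the proof of Lemma~\ref{lem:individual} applies to every $i\in C'$.
The three events of Appendix~\ref{app:main}, with the second restricted to $C'$, hold with probability at least $1-|C|\delta$.

Fix a round in which both honest clocks are live, and condition on $\F_k$.
Call these clocks $0$ and $1$, after the action that they prescribe.
Define $D^i_e[g]$ and $\Gamma_k$ as in Appendix~\ref{app:decomposition}, with $C'$ in place of $C$.
Equations~\eqref{eq:identity} and~\eqref{eq:general} involve only the loyal agents' selection rules, so they remain valid.

Identify $x^i$ with the probability of action $1$, and write $\Delta_ig=g(1,\cdot)-g(0,\cdot)$ for the difference in coordinate $i$.
Then
\begin{equation}
\label{eq:signs}
D_e^i[g]=-\E\big[\partial_ex^i\,\Delta_ig(x^{-i})\big],\qquad \partial_1x^i\le0\le\partial_0x^i .
\end{equation}
The signs follow from Lemma~\ref{lem:rule}(a).
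Indeed, $x^i$ is a sum of probabilities $q_j$ over clocks other than $0$, and $1-x^i$ is such a sum over clocks other than $1$.

Write $f(a,z)=\phi^C(a,z,a_k^{-C})$ for $a\in\{0,1\}^{C'}$ and $z\in\{0,1\}^X$.
Fix a comparator $(\hat a,\hat z)$, and let $\hat f=f(\cdot,\hat z)$.
We write $\mathbf 0$ and $\mathbf 1$ for constant action vectors.

\emph{Step 1: two clocks cover every comparator.}
Let $g(a)=\hat f(a\wedge\hat a)$, where $\wedge$ is the coordinatewise minimum.
If $\hat a^i=0$, then $\Delta_ig=0$. If $\hat a^i=1$, then $\Delta_ig\le\Delta_i\hat f$ by supermodularity.
In both cases, \eqref{eq:signs} gives
\[
D^i_{\hat a^i}[\hat f]\ge D_0^i[\hat f]+D^i_1[g]-D_0^i[g].
\]
Sum over $i\in C'$ and apply~\eqref{eq:general} three times.
Since $g(\mathbf 1)=\hat f(\hat a)$ and $g(\mathbf 0)=\hat f(\mathbf 0)$,
\begin{equation}
\label{eq:cover}
\sum_{i\in C'}D^i_{\hat a^i}[\hat f]\ge\hat f(\mathbf 0)-\E\hat f(x)+g(\mathbf 1)-g(\mathbf 0)-3\Gamma_k=\hat f(\hat a)-\E\hat f(x)-3\Gamma_k .
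\end{equation}

\emph{Step 2: the total influence of insiders is bounded.}
As in~\eqref{eq:selfish}, the actual selfish gain is
\[
D^i_{e,k}=-\E\big[\partial_ex^i\,\Delta_if(x^{-i},z_k(\theta))\big].
\]
Let $h=f(\cdot,\mathbf 1)-f(\cdot,\mathbf 0)$, so that $|h|\le|X|$.
By supermodularity, $\Delta_if(\cdot,z)$ lies between $\Delta_if(\cdot,\mathbf 0)$ and $\Delta_if(\cdot,\mathbf 1)$ for every $z$.
Hence $|\Delta_if(\cdot,z)-\Delta_i\hat f|\le\Delta_ih$.
For fixed $e\in\{0,1\}$, all the derivatives $\partial_ex^i$ have the same sign. Thus~\eqref{eq:identity} gives
\[
\sum_{i\in C'}\big|D^i_{e,k}-D^i_e[\hat f]\big|\le\Big|\sum_{i\in C'}D^i_e[h]\Big|\le2|X| .
\]
Also, $|\E\hat f(x)-\E[\phi^C(a_k)\mid\F_k]|\le|X|$. Combining these bounds with~\eqref{eq:cover},
\[
\phi^C(\hat a,\hat z,a_k^{-C})-\E[\phi^C(a_k)\mid\F_k]\le\sum_{i\in C'}D^i_{\hat a^i,k}+3\Gamma_k+5|X| .
\]
The three events do not depend on the comparator.
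On them, summing over rounds gives $\Reg_k^C\le(3+24+1)|C|R+5|X|k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Propositions~\ref{prop:secrecy} and~\ref{prop:potential}}
\label{app:lower}

\textbf{Proof of Theorem~\ref{thm:lower}.}
(a) Call $a\in\{0,1\}^n$ even or odd according to its number of ones.
There are $M=N/2\ge2$ even vectors.
The opposing team is one agent, who chooses a bit $z_c$ for each even vector $c$.
Let $a\oplus i$ denote $a$ with bit $i$ flipped, and define
\[
u^i(a,z)=\begin{cases}1,&a\text{ even},\\ (1-z_{a\oplus i})/2,&a\text{ odd},\end{cases}
\qquad
\phi(a,z)=\begin{cases}(1+z_a)/2,&a\text{ even},\\ 0,&a\text{ odd}.\end{cases}
\]
A move from $c\oplus i$ to an even vector $c$ raises both $u^i$ and $\phi$ by $(1+z_c)/2$.
So $\phi$ is a potential.
Giving the opponent the utility $1-\phi$ and the potential $-\phi$ yields a ZSPTG.

We use the change-of-measure method of~\cite{auer}.
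Let $\gamma=\frac14(M/(nK))^{1/3}\le\frac14$ and $V=(M/n)^{1/3}K^{2/3}$.
Under $\Prob_*$, all bits in all rounds are independent and fair.
Under $\Prob_c$, the bit $z_c$ has mean $\frac12+\gamma$ instead.
Expected regret is at least the expected loss relative to the joint action with the largest mean potential, and we bound this loss.

Let $T_c$ count the plays of $c$. Let $O$ count the odd plays, and let $O_c$ count the odd plays adjacent to $c$.
Then $\sum_cO_c=nO$.
An even play reveals nothing, and an odd play reveals only the bits of its neighbors.
The divergence of a fair bit from a bit with mean $\frac12+\gamma$ is at most $4\gamma^2$.
By the chain rule, the laws of the controller's observations satisfy $\mathrm{KL}(\Prob_*\|\Prob_c)\le4\gamma^2\E_*O_c$.
Pinsker's and Jensen's inequalities give
\[
\frac1M\sum_c\E_cT_c\le\frac KM+K\sqrt{\frac{2\gamma^2n\,\E_*O}{M}} .
\]

If $\E_*O\le M/(32n\gamma^2)$, the right side is at most $3K/4$.
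Under $\Prob_c$, every play other than $c$ loses at least $\gamma/2$.
The expected loss, averaged over $c$, is then at least $\gamma K/8=V/32$.
Otherwise $\E_*O>V/2$.
Each odd play loses $3/4$ under $\Prob_*$, so the expected loss under $\Prob_*$ is at least $3V/8$.
Choose $\Prob_*$ with probability $1/2$, and otherwise choose a uniformly random $\Prob_c$.
In both cases the expected loss under this prior is at least $V/64$, which proves (a).

(b) For two agents, the game above is binary supermodular and $V=K^{2/3}$.
Take $n/2$ copies, with one opposing agent for each copy.
Add their potentials, and draw their laws independently from the prior above.
For any one copy, the others can be simulated as internal randomness of the controller.
Each copy therefore contributes an expected loss of at least $K^{2/3}/64$. \qed

\textbf{Proof of Proposition~\ref{prop:secrecy}.}
In every round, exactly one of $(0,0)$ and $(1,1)$ would earn $1$. Hence the best fixed joint action earns at least $K/2$.

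(a) Condition on all signals and all past actions.
Payoffs are functions of actions, so this conditioning restricts each member's private randomness separately.
The two current actions thus remain independent.
Let $x$ and $y$ be their probabilities of being $1$. The opponent can compute both, and can hold the expected payoff to
\[
\min\{xy,(1-x)(1-y)\}\le\sqrt{x(1-x)y(1-y)}\le\tfrac14 .
\]

(b) In both algorithms, at most one member changes its action in a round.
The opponent plays $c$ if the last joint action was $(c,c)$, and tosses a fair coin otherwise.
The team can then score only when it moves from unequal to equal actions.
This happens at most $(K+1)/2$ times, and each such move scores with probability $1/2$.
The expected regret is at least $K/2-(K+1)/4$. \qed

\textbf{Proof of Proposition~\ref{prop:potential}.}
Since $\chi$ is not a potential, there are an agent $i$ and profiles $a,\tilde a$, differing only in coordinate $i$, such that
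\[
\alpha=v^i(\tilde a)-v^i(a)>\beta=\chi(\tilde a)-\chi(a).
\]
Set $h^j(a^j)=0$ for all $j\in C$, and set $h^i(\tilde a^i)=-(\alpha+\beta)/2$.
Give all remaining actions a sufficiently negative value.
Then $a$ is the unique maximizer of $\chi+\sum_jh^j$.
Sublinear regret for this objective forces the frequency of $a$ to tend to one.
The average regret of agent $i$ for the action $\tilde a^i$ then tends to $(\alpha-\beta)/2>0$. \qed

\end{document}
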